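\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}

\title[Moments of polynomials in two projections]{A short proof of the moment relations for polynomials in two projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two orthogonal projections $P,Q$ in a tracial non commutative probability space, Demni and Hamdi expressed the moments of $P+Q$, of $i(PQ-QP)$ and of $P+QPQ$ through $\tau(P)$, $\tau(Q)$ and the moments of $PQP$. We give a short, self-contained proof of their three theorems. It rests on a single trace identity, which is checked word by word and reduces each theorem to a computation with one two-by-two matrix. No structure theorem for pairs of projections is used, and $P,Q$ need only be idempotents. For $P+QPQ$, the recurrence relations of Demni and Hamdi turn out to be the Cayley--Hamilton identity for $\left(\begin{smallmatrix}1&x\\x&x\end{smallmatrix}\right)$. The same matrix yields an explicit formula for all the coefficients of their expansion.
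\end{abstract}

\section{Introduction}
Throughout, $\mathcal{A}$ is a complex algebra with unit ${\bf 1}$ and $\tau$ is a normalised trace on $\mathcal{A}$, that is, a linear form with $\tau({\bf 1})=1$ and $\tau(ab)=\tau(ba)$. We fix $P,Q\in\mathcal{A}$ with $P^2=P$ and $Q^2=Q$. The motivating case is that of two orthogonal projections, for which $PQP$ is known as the angle operator. When they are free, the distribution of
\begin{equation*}
C:=i(PQ-QP)
\end{equation*}
was found by Nica and Speicher \cite{NS}. Aubrun \cite{Aub} recovered it from the principal angles between random subspaces, and treated $P+Q$ and $P+QPQ$ in the same way (the latter for $\tau(P)=\tau(Q)=1/2$).

Demni and Hamdi \cite{DH} removed the freeness assumption at the level of moments. Their three theorems, recalled below as Theorems \ref{Sum}, \ref{Com} and \ref{Rec}, deal respectively with $P+Q$, $C$ and $P+QPQ$. They prove the first two by binomial expansions in the symmetries $2P-{\bf 1}$ and $2Q-{\bf 1}$, combined with a moment formula from \cite{Ham}. For the third, they sort the words of $(P+QPQ)^n$ into four families, derive coupled recurrences for the four counting sequences, and then eliminate these sequences.

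Another route is open when $\mathcal{A}$ is a von Neumann algebra with a faithful normal trace and $P,Q$ are self-adjoint. One splits off the four intersections of the ranges and kernels of $P$ and $Q$, and identifies the rest of the algebra they generate with matrix-valued functions, the trace becoming an integral (\cite{Hal}, \cite[Section 12]{Voi}; see \cite[Sections 2.2 and 4]{Zho} for an account and an application). The remaining computations are two-by-two, as in \cite{Aub}, but they rest on this structure theorem. On the algebraic side, Weiss \cite{Wei} and Drensky, Szigeti and van Wyk \cite{DSW} embedded the universal algebra generated by two idempotents into two-by-two matrices over a polynomial ring. A representation of this kind is used in \cite[Section 4]{CG} to obtain a quadratic identity for each polynomial in $P,Q$.

The point of the present note is that, to compute traces, one need not decompose or represent the pair $(P,Q)$ at all. It is a standard observation that a word involving both $P$ and $Q$ has the same trace as some $(PQ)^k$. The exponent $k$ depends only on the word. It can therefore be read off from any other pair of idempotents for which the traces of these powers are distinguishable, and we use the pair of matrices from \cite{DSW}, rescaled. This gives Proposition \ref{Key} in a few lines. In the von Neumann setting that proposition could also be deduced from the structure theorem; what we offer is the direct proof, and the resulting derivation of the three theorems of \cite{DH}. Apart from the Cayley--Hamilton identity for two-by-two matrices, no outside result is needed.

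Section 2 contains the trace identity. Section 3 applies it to the sum and the commutator, and Section 4 to $P+QPQ$. There we also obtain a single formula for all the coefficients, whose existence was doubted in \cite{DH}. Section 5 records the corresponding identities for Kato's dual pair.

\section{Relating an arbitrary polynomial in $(P,Q)$ to $PQP$}
Let $x$ be an indeterminate and consider the idempotent matrices
\begin{equation*}
p:=\begin{pmatrix}1&x\\0&0\end{pmatrix},\qquad q:=\begin{pmatrix}0&0\\1&1\end{pmatrix},
\end{equation*}
whose products are
\begin{equation*}
pq=\begin{pmatrix}x&x\\0&0\end{pmatrix},\qquad qp=\begin{pmatrix}0&0\\1&x\end{pmatrix}.
\end{equation*}
With $x=t^2$, they are conjugate by $\mathrm{diag}(t,1)$ to the idempotents $U,V$ of \cite{DSW}. We write $I$ for the identity matrix and $\Tr$ for the usual matrix trace, so that $\Tr I=2$.

\begin{pro}\label{Key}
Let $F$ be a complex polynomial in two non commuting variables $X,Y$, and set $T_F(x):=\Tr F(p,q)\in\mathbb{C}[x]$. Then
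\begin{equation}\label{Trace}
\begin{split}
\tau[F(P,Q)]=\tau[P\,T_F(PQP)]&+F(0,0)\,\tau({\bf 1}-P-Q)\\&+F(0,1)\,\tau(Q-P).
\end{split}
\end{equation}
\end{pro}

\begin{proof}
By linearity we may assume that $F$ is a word. Suppose first that it contains both letters. Then a cyclic rotation brings it to the form $X^{a_1}Y^{b_1}\cdots X^{a_k}Y^{b_k}$ with $k\geq1$ and positive exponents. Since $\tau$ and $\Tr$ are traces and $P,Q,p,q$ are idempotents,
\begin{equation*}
\tau[F(P,Q)]=\tau[(PQ)^k]=\tau[P(PQP)^k],\qquad T_F(x)=\Tr[(pq)^k]=x^k.
\end{equation*}
As $F(0,0)=F(0,1)=0$, this is \eqref{Trace}.

The other words are $1$, $X^a$ and $Y^a$ with $a\geq1$. For them, the triple $(T_F,F(0,0),F(0,1))$ equals $(2,1,1)$, $(1,0,0)$ and $(1,0,1)$. The right-hand side of \eqref{Trace} is then $1$, $\tau(P)$ and $\tau(Q)$ respectively, as required.
\end{proof}

\section{Relating the moments of $P+Q$ and of $C$ to those of $PQP$}
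As in \cite{DH}, put $R:=2P-{\bf 1}$, $S:=2Q-{\bf 1}$, $\alpha:=\tau(R)$ and $\beta:=\tau(S)$. Thus
\begin{equation*}
\frac{R+S}{2}=P+Q-{\bf 1},\qquad \frac{\alpha+\beta}{2}=\tau(P+Q-{\bf 1}).
\end{equation*}
The next two statements are Theorems 1 and 2 of \cite{DH}, together with the odd moments, which are also computed there.

\begin{teo}\label{Sum}
For every $j\geq1$,
\begin{equation*}
\tau[(P+Q-{\bf 1})^{2j}]=\frac{1}{2^{2j}}\tau[(R+S)^{2j}]=2\tau[(PQP)^j]-\frac{\alpha+\beta}{2},
\end{equation*}
and $\tau[(P+Q-{\bf 1})^{2j-1}]=(\alpha+\beta)/2$.
\end{teo}

\begin{proof}
Apply \eqref{Trace} to $F=(X+Y-1)^n$, $n\geq1$, for which $F(0,0)=(-1)^n$ and $F(0,1)=0$. The matrix
\begin{equation*}
p+q-I=\begin{pmatrix}0&x\\1&0\end{pmatrix}
\end{equation*}
has trace $0$ and square $xI$. Hence $T_F=2x^j$ if $n=2j$, and $T_F=0$ if $n$ is odd.
\end{proof}

\begin{teo}\label{Com}
For every $j\geq1$,
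\begin{equation*}
\tau(C^{2j})=2\tau[(PQP(P-PQP))^j],\qquad \tau(C^{2j-1})=0.
\end{equation*}
\end{teo}

\begin{proof}
Apply \eqref{Trace} to $F=(i(XY-YX))^n$, $n\geq1$, for which $F(0,0)=F(0,1)=0$. The matrix
\begin{equation*}
i(pq-qp)=i\begin{pmatrix}x&x\\-1&-x\end{pmatrix}
\end{equation*}
has trace $0$ and square $x(1-x)I$. Hence $T_F=2(x(1-x))^j$ if $n=2j$, and $T_F=0$ if $n$ is odd. Finally, $P\,(PQP({\bf 1}-PQP))^j=(PQP(P-PQP))^j$.
\end{proof}

\section{The polynomial $P+QPQ$}
We now come to Theorem 3 of \cite{DH}. Here $\delta_{n,k}$ is the Kronecker symbol.

\begin{teo}\label{Rec}
There is a unique family of numbers $(f(n,k))_{2\leq k\leq n}$, independent of $(\mathcal{A},\tau,P,Q)$, such that
\begin{equation}\label{Exp}
\tau[(P+QPQ)^n]=\tau(P)+\sum_{k=2}^nf(n,k)\,\tau[(PQ)^k],\qquad n\geq2.
\end{equation}
With the conventions $f(1,1)=1$ and $f(n,1)=0$ for $n\geq2$, it is characterised by the following properties.
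\begin{itemize}
\item[(i)] The diagonal is the Lucas sequence: $f(2,2)=3$ and
\begin{equation*}
f(n,n)=f(n-1,n-1)+f(n-2,n-2),\qquad n\geq3.
\end{equation*}
\item[(ii)] $f(n,k)=n+\delta_{n,k}$ for $k\in\{2,3\}$ and $n\geq k$.
\item[(iii)] For $n\geq4$ and $3\leq k\leq n-1$,
\begin{equation}\label{Gen}
\begin{split}
f(n,k)={}&f(n-1,k)+f(n-1,k-1)\\&-f(n-2,k-1)+f(n-2,k-2).
\end{split}
\end{equation}
\end{itemize}
\end{teo}

\begin{proof}
Set
\begin{equation*}
M:=p+qpq=\begin{pmatrix}1&x\\x&x\end{pmatrix},
\end{equation*}
and define $f(n,k)$, for all $n\geq0$ and $k\in\mathbb{Z}$, as the coefficient of $x^k$ in $\Tr M^n$. It vanishes unless $0\leq k\leq n$. Since $\Tr M=1+x$ and $\Tr M^2=1+3x^2$, we have $f(1,1)=1$ and $f(2,2)=3$. The Cayley--Hamilton identity gives
\begin{equation*}
\Tr M^n=(1+x)\Tr M^{n-1}-(x-x^2)\Tr M^{n-2},\qquad n\geq2.
\end{equation*}
The coefficient of $x^k$ in this equality is \eqref{Gen}. This proves (iii) and, on taking $k=n$, also (i).

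For the lowest coefficients, let $n\geq2$ and index the rows and columns of $M$ by $0,1$. Then $\Tr M^n$ is the sum of $M_{\epsilon_1\epsilon_2}M_{\epsilon_2\epsilon_3}\cdots M_{\epsilon_n\epsilon_1}$ over all $\epsilon\in\{0,1\}^n$. Reading $\epsilon$ around a circle, we get a factor $x$ for each $1$, and another for each $0$ followed by a $1$. Therefore
\begin{equation}\label{Runs}
\Tr M^n=1+x^n+\sum_{\epsilon\ \text{non constant}}x^{s(\epsilon)+r(\epsilon)},
\end{equation}
where $s$ is the number of ones and $r$ is the number of circular runs of ones, so that $1\leq r\leq s$. The exponent $s+r$ is at least $2$. It equals $2$ for the $n$ sequences with a single one. If $n\geq3$, it equals $3$ for the $n$ sequences whose ones form a single adjacent pair. This gives $f(n,0)=1$, $f(n,1)=0$ and (ii).

Now \eqref{Exp} is \eqref{Trace} for $F=(X+YXY)^n$, since $F(0,0)=F(0,1)=0$ and $T_F=\Tr M^n$. Its coefficients are unique: for two rank one orthogonal projections of $\mathbb{C}^2$ at angle $\theta$ and $\tau=\frac12\Tr$, the quantities $\tau[(PQ)^k]=\frac12\cos^{2k}\theta$ are linearly independent functions of $\theta$. Lastly, (i)--(iii) determine the family, because they give each row either explicitly or in terms of the two preceding ones.
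\end{proof}

This completes the proof of the three theorems. The classical count of circular sequences by their runs now gives every coefficient.

\begin{cor}\label{Closed}
For $2\leq k\leq n$,
\begin{equation*}
f(n,k)=\delta_{n,k}+\sum_{r=1}^{\lfloor k/2\rfloor}\frac{n}{r}\binom{k-r-1}{r-1}\binom{n-k+r-1}{r-1}.
\end{equation*}
\end{cor}

\begin{proof}
Consider a non constant sequence with $s$ ones in $r$ circular runs, and mark one of these runs. The marked sequence is determined by the position where the marked run starts, a composition of $s$ into $r$ positive parts, and a composition of $n-s$ into $r$ positive parts. All such data occur, so there are $\frac nr\binom{s-1}{r-1}\binom{n-s-1}{r-1}$ unmarked sequences. Put $s=k-r$ and use \eqref{Runs}.
\end{proof}

\begin{rem}
By the expansion of $\Tr M^n$ above, which is the transfer-matrix method \cite[Section 4.7]{Sta}, $f(n,k)$ counts the binary sequences of length $n$ with exactly $n-k$ circular occurrences of $00$. This is a known array, see \cite{CS} and \cite{OEIS}.
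\end{rem}

\begin{rem}
Corollary \ref{Closed} gives $f(n,4)=\binom n2+\delta_{n,4}$, as in \cite{DH}, and $f(n,5)=n(n-3)+\delta_{n,5}$. The latter corrects the value $n^2-4n+6$ given in the last remark of Section 4 of the arXiv version of \cite{DH}. The two agree only for $n=5,6$; for instance, \eqref{Gen} gives $f(7,5)=18+15-10+5=28$.
\end{rem}

\begin{rem}
Demni and Hamdi ask for which polynomials $G$ the moments of $G(P,Q)$ can be related explicitly to those of $PQP$. Proposition \ref{Key} with $F=G^n$ does this for every $G$. The polynomials $T_{G^n}$ are computed from $T_{G^0}=2$, $T_G=\Tr G(p,q)$ and
\begin{equation*}
T_{G^n}=T_G\,T_{G^{n-1}}-\det G(p,q)\;T_{G^{n-2}},\qquad n\geq2.
\end{equation*}
\end{rem}

\section{Identities for Kato's dual pair}
Let $A:=P-Q$ and $B:={\bf 1}-P-Q$ (see \cite{ASS}). The moments of $B$ are given by Theorem \ref{Sum}. The matrix $p-q$ has trace $0$ and square $(1-x)I$, so \eqref{Trace} gives, for $j\geq1$,
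\begin{equation*}
\tau(A^{2j-1})=\tau(A),\qquad \tau(A^{2j})=2\tau[(P-PQP)^j]-\tau(A).
\end{equation*}
Next, let $j\geq1$ and let $F$ be the polynomial defining $B^{2j}({\bf 1}-B^2)^j(2P-{\bf 1})$. Then $F(0,0)=F(0,1)=0$, and $F(p,q)=x^j(1-x)^j(2p-I)$ has trace $0$. We thus recover the closing identity of \cite{DH}:
\begin{equation*}
\tau[B^{2j}({\bf 1}-B^2)^jP]=\tau[B^{2j}({\bf 1}-B^2)^j({\bf 1}-P)].
\end{equation*}

\end{document}
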